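# Intermediate Actions Can Create Tipping Points Without Warning on the Square Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a small change in the distribution of action thresholds can tip a spatial network from marginal adoption to unanimity. Agents occupy the square lattice, hold inertial private opinions, and observe the actions of their four neighbors. Their action rules are independent and identically distributed, and the highest action is seeded at rate $\rho$ on $2\times2$ robust action clusters. With two or three actions, we show that guaranteed consensus on that action depends neither on $\rho$ nor on the positive proportions in which given rules are mixed. Four actions suffice to change this. For an explicit open family of action sets of each size $L\ge4$, and every threshold law obeying two explicit upper bounds, we prove an all-or-nothing law: either every agent is a guaranteed adopter, or the density of guaranteed adopters is at most $C\rho$, with $C$ an absolute constant. As resistant rules in this class are replaced by receptive ones, the density jumps from $O(\rho)$ to one at a nontrivial critical fraction. Up to and including that fraction, the density is infinitely differentiable and cluster sizes have bounded moments of all orders. In one example, the jump occurs with all mean thresholds held fixed.

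## I. Introduction

A practice can remain marginal in one population and become universal in another that is almost identical. Threshold models explain this by a tipping point [1], [2]. In well-mixed populations and on random graphs, the jump typically arises when a stable solution of a scalar fixed-point equation disappears. The adoption curve then has a square-root singularity, so a diverging response announces the jump [3], [4]. No such equation governs a spatial network, where small cohesive groups can stop a cascade.

Munif, Couthures, Varma, Lasaulce, and Morărescu [5] study agents who translate continuous opinions into several ordered actions through individual thresholds. They characterize the groups that keep an action whatever happens outside, and they give a sufficient condition for that action to spread. Their simulations, including one on a square lattice, show that heterogeneous rules can behave differently from their mean. This leaves two questions about large networks. Can heterogeneous rules produce a true tipping point in the plane? If so, does the adoption curve announce it?

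*Related work.* For binary nearest-neighbor threshold rules on $\mathbb Z^d$, the critical seed density for full adoption is $0$ or $1$ [6], [7]. Lattice results with resistant sites [8] or two stages of adoption [9] concern limits in which the densities tend to zero. Jumps have been studied by simulation and on trees in the random-field Ising model [10], [11], and multistage cascades have been studied on random networks [12]. Some monotone cellular automata have nontrivial critical densities [13], [14].

The closest result is the discontinuous transition of the spiral model of Toninelli and Biroli [15], which builds on their work with Fisher [16]. That automaton is not a threshold network. Its rule is designed to reduce to oriented percolation, and the proof of discontinuity uses the anisotropy of critical oriented percolation, later established in [17]. To our knowledge, no discontinuous transition at a nontrivial parameter has been proved for an undirected nearest-neighbor threshold network in the plane.

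We make three contributions for the dynamics of [5] on $\mathbb Z^2$, with independent random rules and randomly placed robust seeds.

First, with at most three actions there is no transition to consensus (Theorem 1). Second, with four or more actions, under the restrictions on actions and thresholds in Standing Assumption 2, either everybody adopts or all cascades are uniformly small (Theorem 2). The bounds do not deteriorate near a critical point. Third, within this class, suitable mixtures of rules have a discontinuous transition, and the adoption curve is smooth all the way to it (Theorem 3).

The proof uses no reduction to oriented percolation. A front that stops a cascade is built from a few Lipschitz curves, and such curves are nearly straight at most scales. Hence either long fronts are exponentially unlikely, or local cascades rarely travel far, at all but boundedly many scales. Several ingredients are borrowed: growth from a large seed [6], the intermediate-scale lemma of [18], and multiscale flatness of Lipschitz functions [19]. Obstacles at many scales were used to exclude directed paths in fractal percolation [20].

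Sections II and III give the model and its general properties. Section IV treats two and three actions. Sections V and VI prove the all-or-nothing law and the tipping theorem, and Section VII gives examples.

*Notation.* Distances and diameters refer to the $\ell^1$ norm $|\cdot|$. We write $D_r(z)=\{i\in\mathbb Z^2:|i-z|\le r\}$ and $D_r=D_r(0)$. Paths and connectivity use nearest neighbors, and inequalities between vectors are componentwise. A *dyadic* number is one of $1,2,4,\dots$. The positive constants $C$, $c$, and $C_k$ may change from line to line.

## II. Model

### A. Opinions and Actions

The agents are the sites of $\mathbb Z^2$, and each places weight $1/4$ on each neighbor. We rescale the opinion range of [5] to $[0,1]$ and use the action set $\mathcal A=\{0=a_1<\dots<a_L=1\}$.

Agent $i$ has thresholds $\theta_i=(\theta_{i,1},\dots,\theta_{i,L-1})$. It takes the action $q_i(x)=a_\ell$ when $\theta_{i,\ell-1}\le x<\theta_{i,\ell}$, where $\theta_{i,0}=-\infty$ and $\theta_{i,L}=+\infty$. We write $\overline\theta_i(a_\ell)=\theta_{i,\ell}$. As in [5], the rules are self-consistent, so no agent is stubborn.

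**Standing Assumption 1.** $a_\ell<\theta_{i,\ell}\le a_{\ell+1}$ for all $i$ and $1\le\ell<L$.

For an action profile $b\in\mathcal A^{\mathbb Z^2}$, let $S_i(b)$ be the sum of the actions of the four neighbors of $i$. Opinions follow

$$x_i(t+1)=\alpha_i x_i(t)+(1-\alpha_i)\,\tfrac14S_i\big(q(x(t))\big),\tag{1}$$

with arbitrary inertias $\alpha_i\in(0,1)$.

### B. Random Rules and Robust Seeds

The vectors $\theta_i$ are independent with common law $\mu$. An agent is *receptive* if $\theta_{i,L-1}\le1/2$. Independently of the rules, each $2\times2$ block is marked independently with probability $\rho\in(0,1)$. The *seed* $\mathcal R_0$ is the union of the marked blocks whose four members are receptive.

While the seed holds action $1$, each of its members receives an input of at least $1/2$ and keeps that action. The seed is thus a robust action cluster in the sense of [5]. We call the thresholds and marks the *environment*. Whether $i\in\mathcal R_0$ depends only on the environment in $D_2(i)$.

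A trajectory is *admissible* if the seed initially holds action $1$. A *guaranteed adopter* is an agent that eventually holds $1$ forever along every admissible trajectory. The density of guaranteed adopters is

$$m=\mathbb P(\text{the origin is a guaranteed adopter}).$$

We say that *consensus holds* if almost surely every agent is a guaranteed adopter. By ergodicity, this event has probability $0$ or $1$. The *baseline trajectory* starts from opinion $1$ on the seed and opinion $0$ elsewhere.

## III. General Properties

### A. The Final Profile

**Definition 1 (Closed profile).** A profile $b$ is *closed on* $\Lambda\subseteq\mathbb Z^2$ if $b=1$ on $\mathcal R_0\cap\Lambda$ and $S_i(b)\le4\overline\theta_i(b_i)$ for all $i\in\Lambda$. It is *closed* if this holds for $\Lambda=\mathbb Z^2$.

A *move* at $i$ either sets $b_i=1$, if $i\in\mathcal R_0$, or raises $b_i$ by one level, if $S_i(b)>4\overline\theta_i(b_i)$. Start from the zero profile and make moves in $\Lambda$ one at a time, examining every site infinitely often. The limit $b^\Lambda$ is closed on $\Lambda$. Moves in $\Lambda$ preserve the property of lying below a given profile closed on $\Lambda$, so $b^\Lambda$ is the least such profile. It increases with $\Lambda$, and $b^{D_n}\uparrow b^*:=b^{\mathbb Z^2}$.

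**Lemma 1 (Final profile).** Every admissible trajectory satisfies $\liminf_t q_i(x_i(t))\ge b_i^*$. The baseline trajectory satisfies $q_i(x_i(t))\le b_i^{D_n}$ whenever $|i|+t\le n$. Hence its actions converge to $b^*$, and the guaranteed adopters are the agents with $b_i^*=1$.

*Proof.* Let $b_i=\liminf_tq_i(x_i(t))$, so that $b=1$ on the seed. The input of $i$ is eventually at least $S_i(b)/4$, which gives $\liminf_tx_i(t)\ge S_i(b)/4$. Since $x_i(t)<\overline\theta_i(b_i)$ infinitely often, $b$ is closed, and $b\ge b^*$.

For the baseline trajectory, $x_i(t)<\overline\theta_i(b_i^{D_n})$ for $|i|+t\le n$ follows from (1) by induction on $t$, because $\alpha_i>0$. ∎

A *cluster* of a profile is a connected component of its sites with positive action. A finite nonempty connected set $X$ is *self-generated* if $b^X>0$ on $X$. Such a set meets the seed, since otherwise no first move is possible.

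**Lemma 2 (Self-generated sets, after [18]).**

(i) Every cluster present after finitely many moves is self-generated. If $X$ is a finite cluster of $b^\Lambda$, then $b^X=b^\Lambda$ on $X$.

(ii) For an integer $r\ge1$, a self-generated set of diameter at least $r$ contains one with diameter in $[r,2r]$.

*Proof.* (i) The moves made in a cluster saw only zeros outside it, so they can be repeated within the cluster alone.

(ii) Make the moves in the set, and stop when a cluster first has diameter at least $r$. That cluster consists of one new site and adjacent clusters of diameter at most $r-1$. ∎

### B. A Criterion for Consensus

Represent each site by the unit square centered on it. Given $T\subseteq\mathbb Z^2$, orient each unit edge between $T$ and its complement so that $T$ lies on the right. Join these edges into *contours*, turning left whenever there is a choice. A contour is closed or bi-infinite, and it is simple once its corners are slightly rounded. A left turn goes around a site outside $T$ that has two perpendicular neighbors in $T$. We call that site a *corner*.

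A *segment* is a maximal straight piece of a contour. A *staircase* is a piece of a contour all of whose edges lie on segments with a left turn at one end.

**Lemma 3 (Consensus criterion).** Suppose that receptive agents have positive probability. Fix an action $a>0$, and consider the contours of the sets $\{i:b_i\ge a\}$ over all closed profiles $b$. Assume that:

(a) almost surely, none has two consecutive left turns;

(b) the probability that one of them contains a staircase of $n$ edges starting at a given vertex decays exponentially in $n$.

Then almost surely $b^*\ge a$ everywhere.

*Proof.* Let $b$ be closed and $T=\{b\ge a\}$. Suppose that $D_n\subseteq T\ne\mathbb Z^2$ with $n\ge3$, and let $R\ge n$ be maximal with $D_R\subseteq T$. Some $i\in D_R$ has a neighbor outside $T$. Let $\Gamma$ be the contour through the edge between them. Let $Q$ be the union of the unit squares of the sites within $\ell^\infty$ distance $\lceil R/2\rceil$ of $i$.

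The contour $\Gamma$ reaches $\partial Q$. This is clear if it is infinite. If it is a closed curve, it has at least as many right turns as left turns by (a), so it runs clockwise. It then surrounds $i$, and hence all of $D_R$, which is wider than $Q$.

Let $\gamma$ be the piece of $\Gamma$ that contains the chosen edge and lies between consecutive visits to $\partial Q$. It has at least $R$ edges. Closing it clockwise along $\partial Q$ adds at least two right turns and no left turn. A clockwise simple curve has four more right turns than left turns, so the excess along $\gamma$ is at most two. By (a), at most three segments of $\gamma$ lie between two right turns.

Removing these segments and the two straight end pieces leaves at most four staircases. Thus some straight piece or staircase has at least $R/9$ edges and starts within distance $3R$ of the origin.

A straight piece runs along a row or column of sites outside the seed, which is exponentially unlikely in its length. With (b), the probability that some closed profile has $D_n\subseteq T\neq\mathbb Z^2$ is therefore at most $\sum_{R\ge n}CR^2e^{-cR}$. Fix $n$ so that this is less than one.

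Now modify the environment. Mark every block that meets $D_n$, and redraw the rules of its members conditionally on being receptive. These agents join the seed, no agent leaves it, and all other rules are unchanged. So every profile closed in the new environment is closed in the old one and equals $1$ on $D_n$. With positive probability, the new environment therefore has $b^*\ge a$ everywhere. Its law is the original law conditioned on an event of positive probability, and ergodicity concludes the proof. ∎

**Remark 1 (Unit steps).** Suppose that both segments at every left turn have length one and end in right turns. Then (a) holds. A staircase is determined by its first two edges, and its corners avoid the seed, so (b) holds too.

## IV. Two and Three Actions

With few actions, consensus depends on which rules occur, and not on how often they occur.

**Theorem 1 (No transition to consensus).** Let $L\le3$. Whether consensus holds is independent of $\rho\in(0,1)$ and depends on $\mu$ only through its null sets. In particular, along a mixture $(1-p)\mu_0+p\mu_1$, it holds for all $p\in(0,1)$ or for none.

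*Proof.* Without receptive agents, the seed is empty and consensus fails. Assume that they have positive probability. Say that an action $a<1$ *tolerates* the sum $S$ if $\mu(4\overline\theta(a)\ge S)>0$. Almost surely, closed profiles use only tolerated sums.

A *holdout* is a profile whose sites with action below $1$ form a finite nonempty set and all have tolerated sums. Whether a holdout exists depends only on the null sets of $\mu$. A holdout is closed with positive probability, since its sites may receive suitable rules and avoid all marked blocks. In that case consensus fails. It remains to prove consensus when there is no holdout.

A $2\times2$ block of zeros is not a holdout, so $0$ does not tolerate $2$. For $L=2$ there are then no left turns, and Lemma 3 applies. Let $\mathcal A=\{0,u,1\}$. A block of $u$'s shows that $u$ does not tolerate $2+2u$.

Suppose first that $0$ does not tolerate $2u$. The contours of $\{b\ge u\}$ have no left turns, so Lemma 3 gives $b^*\ge u$ everywhere. Hence no closed profile contains a zero. A corner for $\{b=1\}$ would then have action $u$ and sum at least $2+2u$, which is impossible. Lemma 3 now applies with $a=1$.

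Suppose instead that $0$ tolerates $2u$. A block of zeros whose eight neighbors hold $u$ is not a holdout, so $u$ does not tolerate $2+u$. A corner for $\{b=1\}$ must therefore hold $u$, with its other two neighbors at $0$.

If such corners occur, then $u$ tolerates $2$. A $4\times4$ square of zeros with $u$ at its four vertices then shows that $0$ does not tolerate $1+u$. So the two zero neighbors of a corner have no neighbor at $1$. Both segments at the corner thus have length one and end in right turns. Remark 1 and Lemma 3 give consensus. ∎

## V. The All-or-Nothing Law

From now on $L\ge4$. Let $u=a_2$ and $v=a_{L-1}$ be the lowest and highest intermediate actions.

**Standing Assumption 2.** The actions satisfy

$$2v<3u,\qquad 1<3v<1+u,\tag{2}$$

and, almost surely, the thresholds satisfy

$$4\theta_{i,1}<\min\{3u,1\},\qquad 4\theta_{i,L-1}<2+v.\tag{3}$$

Condition (2) defines a nonempty open family of action sets for every $L\ge4$, and it implies $v<1/2$ and $v<2u$. An example is $\{0,0.3,0.4,1\}$. Apart from self-consistency and (3), the law $\mu$ is arbitrary.

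**Theorem 2 (All or nothing).** There are absolute constants $c_0>0$ and $C_0,C_1,\dots$ with the following property. Under Standing Assumptions 1 and 2, for every $\mu$ and $\rho$, either consensus holds, or

$$\mathbb P\big(0\text{ lies in a cluster of }b^*\text{ of diameter}\ge R\big)\le\frac{C_k\,\rho}{(1+R)^k}\tag{4}$$

for all integers $k,R\ge0$. In the second case,

$$m\le\mathbb P(b_0^*>0)\le\min\{C_0\rho,\,1-c_0\}.$$

The rest of this section proves Theorem 2. All contours now refer to the set $\{b=1\}$.

### A. The Shape of a Stopped Front

Every closed profile obeys three local rules. Rules (R1) and (R3) follow from (3), and (R2) follows from self-consistency and (2).

- **(R1)** A site at $0$ has no neighbor at $1$ and at most two positive neighbors.
- **(R2)** If $b_i<v$, then $S_i(b)\le4v<1+u+v<2$.
- **(R3)** If $b_i<1$, then $S_i(b)<2+v$.

These rules force the front to turn often, and they place a layer of zeros just ahead of it.

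**Lemma 4 (Corners).** In a closed profile, both segments at a left turn have length at most two and have a right turn at their other end. If the turn is from south to east, then the translate by $(1,1)$ of every edge of these segments borders a site at $0$.

*Proof.* By symmetry, let the corner be $(0,0)$, with $(-1,0)$ and $(0,-1)$ at $1$. Its action is $v$ by (R2). By (R3),

$$b_{(1,0)}+b_{(0,1)}<v<2u.$$

So both actions are below $v$, and one of them is $0$.

Suppose that $b_{(0,1)}=0$, the other case being symmetric. Its neighbor $(-1,1)$ is adjacent to a site at $1$, so it is positive by (R1). Its neighbor $(0,0)$ is also positive. Applying (R1) to $(0,1)$ gives $b_{(1,1)}=0$.

Consider the segment that runs east along the bottom of $(0,0)$. The translate of its first edge borders $(1,1)$. If $b_{(1,-1)}<1$, the segment has length one and ends in a right turn.

Otherwise, $(1,0)$ has action below $v$ and has neighbors at $1$ and at $v$. By (R2), its other two neighbors are at $0$. In particular $b_{(2,0)}=0$, and (R1) gives $b_{(2,-1)}<1$. The segment has length two and ends in a right turn. The translate of its second edge is the top edge of $(2,0)$.

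Reflection in the diagonal handles the other segment. ∎

The turns of a staircase therefore alternate. After a rotation, it uses only steps to the south and east. Introduce the coordinates

$$s=i_1-i_2,\qquad h=i_1+i_2.$$

Then $|i|=\max\{|s|,|h|\}$, and the neighbors of $(s,h)$ are $(s\pm1,h\pm1)$. Sites have $s+h$ even, and contour vertices have $s+h$ odd. The staircase is a graph $h=f(s)$, bordered from below by sites at $1$. Its increments are $\pm1$, with no three consecutive ones equal. Hence, for integers $s$ and $s'$,

$$|f(s)-f(s')|\le\tfrac13|s-s'|+\tfrac43.\tag{5}$$

### B. Escapes at Many Scales Force Consensus

**Definition 2 (Escape).** Let $r\ge4$ be dyadic. Consider the least profile that is closed on $D_{100r}(z)$ and equals $1$ on $D_r(z)$. The *escape event* $E_r(z)$ occurs if this profile has a path of positive sites from $D_r(z)$ to a site at distance $8r$ from $z$. The escape is *upward* if that site can be chosen with $h=h_z+8r$. We write $\varepsilon(r)=\mathbb P(E_r(0))$.

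These events depend only on the environment in $D_{100r+2}(z)\setminus D_{r-2}(z)$. By rotation invariance, an upward escape has probability at least $\varepsilon(r)/4$.

**Lemma 5 (Fronts avoid escapes).** Suppose that a closed profile $b$ has a staircase $h=f(s)$, oriented as above and defined for $|s-s_z|\le128r$. If

$$2r\le f(s_z)-h_z\le4r,\tag{6}$$

then there is no upward escape at $z$ at scale $r$.

*Proof.* In $D_{100r}(z)$, set $b'=1$ below the staircase and $b'=b$ above it. Set $b'=0$ elsewhere. If a site above the staircase has a neighbor below it, that neighbor already holds $1$ in $b$. So $b'$ is closed on $D_{100r}(z)$. By (5) and (6), $D_r(z)$ lies below the staircase. Hence $b'$ dominates the profile of Definition 2.

Again by (5) and (6), an upward escape path ends at a site with $h-f(s)\ge4(r-1)/3>2$. The path thus crosses the graph of $f+2$, which is the translate of the staircase by $(1,1)$. The two sites of the crossing step have $h-f(s)=1$ and $h-f(s)=3$. Both lie above the staircase, where $b'=b$. One of them holds $0$ by Lemma 4, a contradiction. ∎

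A front can bend around the escapes of one scale. The next result shows that it cannot do so at many scales.

**Proposition 1 (Few scales allow escape).** For every $\delta\in(0,1)$ there is an integer $M(\delta)$, depending only on $\delta$, with the following property. If receptive agents have positive probability and $\varepsilon(r)\ge\delta$ for at least $M(\delta)$ dyadic scales $r\ge4$, then consensus holds.

*Proof.* Choose a dyadic $K\ge256$ such that

$$2(4K+3)(1-\delta/4)^{K/512}\le e^{-1}.\tag{7}$$

Let $J=32K^2+1$ and $M(\delta)=J\log_2K$. We can select scales $r_1<\dots<r_J$ with $\varepsilon(r_j)\ge\delta$ and $r_{j+1}\ge Kr_j$.

Lemma 4 gives condition (a) of Lemma 3, so it suffices to check (b). Let $n$ be a multiple of $Kr_J$. Suppose that some closed profile has a staircase $f:[0,n]\to\mathbb R$ starting at a given vertex with $s=0$.

*Step 1: the staircase is mostly flat at one of the scales.* Let $f_\ell$ interpolate $f$ linearly between the multiples of $\ell$. Then $f_\ell'$ is the orthogonal projection of $f'$ in $L^2[0,n]$ onto the functions that are constant between these multiples. For dyadic $\ell$ these subspaces are nested, so

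$$\sum_{j=1}^J\|f'_{r_j}-f'_{Kr_j}\|_2^2\le\|f'\|_2^2=n.$$

Thus some $r\in\{r_1,\dots,r_J\}$ satisfies

$$\|f_r'-f_{Kr}'\|_2^2<\frac{n}{32K^2}.\tag{8}$$

Divide $[0,n]$ into $N=n/(Kr)$ intervals of length $Kr$. Call an interval *flat* if $|f-f_{Kr}|\le r/4$ at all multiples of $r$ in it. By the Cauchy–Schwarz inequality, an interval that is not flat contributes at least $(r/4)^2/(Kr)=r/(16K)$ to the left side of (8). Hence at least $N/2$ intervals are flat.

*Step 2: there are few coarse descriptions.* At each multiple of $Kr$, round $f$ to the nearest multiple of $r/2$, breaking ties upward. Interpolate linearly to obtain $\varphi$. The value $\varphi(0)$ is fixed, and each of the $N$ increments of $\varphi$ has at most $4K+3$ possible values. For a given $r$, there are therefore at most $[2(4K+3)]^N$ choices of $\varphi$ and of the set of flat intervals. At the multiples of $r$ in flat intervals, $|f-\varphi|\le r/2$.

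*Step 3: each description is unlikely.* Fix one description. Divide each flat interval into $K/256$ pieces of length $256r$. For the midpoint $s$ of each piece, choose a site $z$ with

$$s_z=s,\qquad |h_z-(\varphi(s)-3r)|\le1.$$

These sites depend only on the description, and there are at least $NK/512$ of them. Each satisfies (6), so none has an upward escape. Their mutual distances are at least $256r$, so the escape events are independent. The probability that they all fail is at most $(1-\delta/4)^{NK/512}$.

Sum over the descriptions and the scales, and use (7). The staircase exists with probability at most $Je^{-n/(Kr_J)}$. The other three orientations are symmetric, and a longer staircase contains a shorter one. This proves (b). ∎

### C. Rare Escapes Force Small Clusters

It remains to control cascades in which many seeds cooperate. Let $G_r(z)$ be the event that some self-generated set with diameter in $[r,2r]$ meets $D_r(z)$, and let $\pi(r)=\mathbb P(G_r(0))$. This event depends only on the environment in $D_{3r+2}(z)$. Since self-generated sets meet the seed,

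$$\pi(r)\le C\rho r^2.\tag{9}$$

All constants in this subsection are absolute.

**Proposition 2 (Growth from scale to scale).** For dyadic $r\ge128$,

$$\pi(512r)\le C\,\pi(r)\,\big[\varepsilon(r/32)+\varepsilon(16r)\big].\tag{10}$$

*Proof.* We first show that

$$\pi(r)\le C\varepsilon(r/32).\tag{11}$$

Put $r'=r/32$, and cover $D_r$ by boundedly many balls $D_{r'}(z)$. A set realizing $G_r(0)$ meets one of them and lies in $D_{65r'}(z)$. Its diameter is at least $32r'$, so it reaches distance $8r'$ from $z$. Being self-generated, it is positive in the profile that defines $E_{r'}(z)$. This proves (11).

Now let $X$ realize $G_{512r}(0)$. The grid $Z=r\mathbb Z^2\cap D_{1537r}$ has boundedly many points, and the balls $D_r(z)$, $z\in Z$, cover $X$. By Lemma 2(ii), there is $z\in Z$ such that $G_r(z)$ occurs and $X$ meets $D_r(z)$. We claim that one of the following also occurs:

1. $G_r(z')$, for some $z'\in Z$ with $|z'-z|>8r$;
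2. $E_{16r}(z)$.

Suppose that the first fails. By Lemma 2(ii), every self-generated subset of $X$ of diameter at least $r$ then meets $D_{9r}(z)$.

Make the moves in $X$ one at a time. Stop when some cluster $X'$ first meets $D_{16r}(z)$ and also reaches distance at least $128r$ from $z$. This happens, because $X$ itself has both properties.

Just before the last move, the clusters meeting $D_{16r}(z)$ lay in $D_{128r-1}(z)$. All other clusters had diameter less than $r$, by Lemma 2(i). The new site either lies in $D_{16r}(z)$ or is adjacent to a cluster of the first kind. Hence $X'\subseteq D_{129r}(z)$. Since $X'$ is self-generated, $E_{16r}(z)$ occurs, which proves the claim.

Each event in the two alternatives is independent of $G_r(z)$. A union bound gives $\pi(512r)\le C\pi(r)[\pi(r)+\varepsilon(16r)]$, and (11) yields (10). ∎

*Proof of Theorem 2.* Suppose that consensus fails. We show that

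$$\pi(r)\le C_k\rho\,r^{-k}\quad\text{for all dyadic }r\text{ and all }k.\tag{12}$$

This is trivial if there are no receptive agents. Otherwise, let $\delta=512^{-k}/(2C)$, where $C\ge1$ is the constant in (10). Every dyadic $r\ge128$ equals $512^nr_0$ with $128\le r_0<2^{16}$. Apply (10) $n$ times, starting from (9) at $r_0$. By Proposition 1, all but at most $2M(\delta)$ steps multiply the bound by at most $512^{-k}$. The remaining steps multiply it by at most $2C$. This gives (12), with the small scales covered by (9).

If the cluster of the origin has diameter at least $R\ge1$, the same is true after finitely many moves. By Lemma 2(i), $G_r(0)$ then occurs for some dyadic $r>R/2$. Summing (12) proves (4) for $R\ge1$. A cluster reduced to one site lies in the seed, which gives the case $R=0$.

Finally, choose an absolute $R$ for which the probability in (4) is at most $1/2$. With probability at least $1/2$, the ball $D_R$ contains a site with $b^*_i=0$. Hence $\mathbb P(b_0^*=0)\ge1/(2|D_R|)=:c_0$. ∎

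**Remark 2 (Consensus is an open condition).** The proof shows that (12) is equivalent to the failure of consensus. Each $\pi(r)$ is continuous in $\mu$ for the total variation distance. For fixed $\rho$, consensus therefore holds on an open set of laws within the class considered.

## VI. Tipping Points

We first check that both alternatives of Theorem 2 occur. Let $w=a_{L-2}$. Call an agent *firm* if

$$4\theta_{i,1}\ge2v,\qquad4\theta_{i,L-2}\ge1+v,\qquad4\theta_{i,L-1}\ge2+w.\tag{13}$$

By (2), these inequalities are compatible with both standing assumptions. Firm agents are not receptive.

**Proposition 3 (The two regimes).** There is an absolute $p_0\in(0,1/2)$ such that, under the standing assumptions and for every $\rho$:

(i) consensus fails if $\mu(\text{firm})\ge1-2p_0$;

(ii) consensus holds if $\mu(\theta_{L-1}<1/2)>15/16$.

*Proof.* (i) Use the coordinates $(s,h)$. Let $g:\mathbb Z\to\mathbb Z$ satisfy $g(0)=0$, with increments on each interval $[3j,3j+3]$ equal to $(+1,-1,+1)$ or $(-1,+1,-1)$. No three consecutive increments are equal. So every $s$ is a local extremum of $g$, or lies between a local minimum and a local maximum.

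Give action $0$ to the sites $(s,g(s))$. Give the site $(s,g(s)+2)$ the action in the following table.

| Position of $s$ | Action | Neighbor sum |
|---|---|---|
| local maximum | $1$ | irrelevant |
| not an extremum | $v$ | $2+w$ |
| local minimum between two local maxima | $v$ | $2$ |
| any other local minimum | $w$ | at most $1+v$ |

Treat $(s,g(s)-2)$ in the same way, with maxima and minima exchanged. Give all other sites action $1$.

To verify the sums, consider the two neighbors of $(s,g(s)+2)$ in a column $s'=s\pm1$. One is $(s',g(s')+2)$. The other holds $0$ if $g(s')>g(s)$, and holds $1$ otherwise. In addition, each site at $0$ has two neighbors at $0$ and two with actions at most $v$. By (13), the profile is closed if all sites with action below $1$ are firm.

For $j+k$ even, call the site $(3j,k)$ *open* if all agents within distance $3$ of it are firm. A suitable $g$ exists if the origin lies on a bi-infinite path of open sites with steps $(3,\pm1)$. The open sites form a field with bounded dependence range and density at least $1-50p_0$.

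As its density tends to one, such a field dominates independent site percolation with density tending to one [21]. Independent oriented site percolation has infinite paths at densities close to one [22]. For small $p_0$, the required path therefore exists with positive probability, and consensus fails.

(ii) Choose $\beta\in(0,1/16)$ with $\mu(\theta_{L-1}\ge1/2)\le\beta$. Every corner $i$ has $\theta_{i,L-1}\ge1/2$. By Lemma 4, a staircase of $n$ edges has at least $n/4-2$ distinct corners. At most $4\cdot2^n$ such staircases start at a given vertex. The probability in Lemma 3(b) is thus at most $4\cdot2^n\beta^{n/4-2}$, which decays exponentially. ∎

We can now describe the transition.

**Theorem 3 (Tipping without warning).** Fix $\rho$, and let $\mu_0$ and $\mu_1$ satisfy the standing assumptions. Suppose that:

- $\mu_0(\text{firm})\ge1-p_0$;
- consensus holds for $\mu_1$, for instance by Proposition 3(ii);
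- the laws can be coupled so that the thresholds under $\mu_1$ are at most those under $\mu_0$.

Let $m(p)$ be the density of guaranteed adopters under $(1-p)\mu_0+p\mu_1$. Then there is $p_c\in[p_0,1)$ with the following properties.

(i) *Jump.* For $p>p_c$, $m(p)=1$. For $p\le p_c$, the bound (4) holds and $m(p)\le\min\{C_0\rho,1-c_0\}$.

(ii) *Smoothness.* The restriction of $m$ to the closed interval $[0,p_c]$ is infinitely differentiable. On that interval, $|m^{(j)}|\le C_j'\rho$ for absolute constants $C_j'$.

(iii) *Delay.* For every $k$, the baseline trajectory satisfies

$$\limsup_{\eta\downarrow0}\ \sup_{t\le\eta^{-k}}\ \mathbb P_{p_c+\eta}\big(q_0(x_0(t))=1\big)\le m(p_c).$$

*Proof.* (i) Lowering thresholds enlarges the seed and raises $b^*$, so consensus is preserved when $p$ increases. It fails for $p\le p_0$ by Proposition 3(i), and it holds at $p=1$. By Remark 2, it holds exactly on an interval $(p_c,1]$ with $p_0\le p_c<1$. Theorem 2 gives the bounds.

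(ii) We use Markov's inequality for polynomials [23]: if $P$ has degree at most $N$, then

$$\max_{[0,p_c]}|P'|\le\frac{2N^2}{p_c}\max_{[0,p_c]}|P|.\tag{14}$$

The function $m_R(p)=\mathbb P_p(b_0^{D_R}=1)$ is a polynomial of degree at most $CR^2$. If the cluster of the origin in $b^*$ lies in $D_R$, then $b_0^{D_R}=b_0^*$ by Lemma 2(i). Hence (4) gives

$$0\le m-m_R\le C_k\rho R^{-k}\quad\text{on }[0,p_c].$$

Apply (14) $j$ times, and use $p_c\ge p_0$. The $j$th derivative of $m_{2R}-m_R$ is bounded by $\rho R^{4j-k}$ times a constant depending only on $j$ and $k$. Taking $k>4j$ shows that the series

$$m=m_1+\sum_{R\text{ dyadic}}(m_{2R}-m_R)$$

converges uniformly on $[0,p_c]$ together with its derivatives of every order. The first term has bounded degree and is at most $C_0\rho$, so the stated bounds follow.

(iii) Choose a dyadic $R$ with $R\le\eta^{-1/4}<2R$. The function $p\mapsto\pi_p(R)$ is a polynomial of degree $N\le CR^2$, so $N^2\eta$ is bounded. Taylor's formula, (14), and (12) give, for every $k'$,

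$$\pi_{p_c+\eta}(R)\le e^{2N^2\eta/p_c}\max_{p\le p_c}\pi_p(R)\le C_{k'}R^{-k'}.$$

Let $n=R+\lceil\eta^{-k}\rceil$. By Lemma 1, the action of the origin at any time $t\le n$ is at most $b_0^{D_n}$. If no event $G_R(z)$ with $z\in D_n$ occurs, then $b_0^{D_n}=b_0^{D_R}$ by Lemma 2. The probability in (iii) is therefore at most

$$m_R(p_c+\eta)+|D_n|\,\pi_{p_c+\eta}(R).$$

Coupling the two environments bounds the first term by $m(p_c)+CR^2\eta$, and $R^2\eta\le\sqrt\eta$. The second term tends to zero when $k'$ is large. ∎

Thus no derivative of the adoption curve and no moment of the cluster size diverges as $p\uparrow p_c$. Just beyond $p_c$, consensus is certain, but adoption stays low for longer than any power of $1/(p-p_c)$.

## VII. Illustrations

Both examples use $\mathcal A=\{0,0.3,0.4,1\}$, which is $\{-1,-0.4,-0.2,1\}$ on the scale of [5]. Every agent has $\theta_{i,1}=0.21$ and $\theta_{i,2}=0.36$. Only the last threshold varies. Condition (3) then reads $\theta_{i,3}<0.6$, and an agent is firm if $\theta_{i,3}\ge0.575$.

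### A. A Mixture of Two Rules

Let $\theta_{i,3}=0.45$ with probability $p$, and $\theta_{i,3}=0.58$ otherwise. Theorem 3 applies for every $\rho$, with $p_0\le p_c\le15/16$. For small $\rho$, the density of guaranteed adopters jumps from almost zero to one.

Here is a piece of a front stopped by firm agents:

$$\begin{matrix}1&0.4&0&0&0&0\\1&1&0.4&0.3&0&0\\1&1&1&1&0.4&0\end{matrix}$$

The second intermediate action lets the front choose between steps of length one and two, so it can steer around rare receptive agents. Lemma 4 still prevents it from closing around a finite group of non-adopters. The proof of Theorem 1 shows that three actions cannot combine these two properties.

### B. A Jump at Fixed Mean Thresholds

Take $\beta\in(0,1)$ and $\gamma=0.02\beta/(2-\beta)$. Under both $\mu_0$ and $\mu_1$, let $\theta_{i,3}=0.45$ with probability $p_0$. For the remaining agents:

- under $\mu_0$, set $\theta_{i,3}=0.575+\gamma$;
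- under $\mu_1$, set $\theta_{i,3}=0.595$ with probability $\beta$, and $\theta_{i,3}=0.575-\gamma$ otherwise.

The two laws have the same mean, and so do all their mixtures.

Neighbor sums are multiples of $0.1$. The closed profiles are therefore unchanged if we replace $0.575+\gamma$ and $0.595$ by $0.58$, and $0.575-\gamma$ by $0.56$. After this replacement, the laws are ordered.

As $\beta\to0$, the replaced law $\mu_1$ converges in total variation to a law under which $4\theta_{i,3}<2+u$ for every agent. Under that law, a corner has two neighbors at $0$. By (R1), both of its segments have length one, so consensus holds by Remark 1. By Remark 2, it also holds for small $\beta>0$.

Theorem 3(i)–(ii) now applies. A mean-preserving increase in the spread of a single threshold makes adoption jump from $O(\rho)$ to one.

## VIII. Conclusion

On the square lattice with independent action rules and random robust seeds, four is the least number of actions that allows a transition to guaranteed consensus on the highest action. Under conditions (2) and (3), adoption is either complete or at most proportional to the seeding rate. The transitions of Theorem 3 are discontinuous, although the adoption curve is smooth up to the critical point.

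The constants in the proof are very large, and we have not estimated $p_c$ beyond the stated bounds. Theorem 1 concerns consensus and does not address jumps between partial levels of adoption. Open directions include classifying all action sets that allow tipping, allowing rare agents that violate (3), and finding the true length of the delay in Theorem 3(iii).
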